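# On frequency estimation for a periodic diffusion process with vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the frequency $\vartheta$ from a continuous record on $[0,T]$ of the nonnegative diffusion $dX_t=[S(\vartheta t)+b(X_t)]dt+X_t^p\,dW_t$. The periodic signal $S\ge0$ is known, and $b$ is a known Lipschitz mean-reverting function with $b(0)=0$. For a diffusion coefficient separated from zero, Höpfner and Kutoyants found the optimal rates $T^{3/2}$ (smooth signal) and $T^2$ (discontinuous signal). We show, with matching lower bounds, that without this condition both can be replaced by any faster power of $T$.

For $S(t)=A\cos^2\pi t$ the rate remains $T^{3/2}$ if $5/6<p\le1$, and the minimax risk is exponentially small if $1/2<p<5/6$. At $p=5/6$ the local minimax exponent is determined by an eigenvalue and takes every value in $[3/2,\infty)$ as $A$ varies. For $p=1/2$ and a positive step signal with $\nu=2\min S<1$, the rate is $T^{1+1/\nu}$.

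## 1. Introduction

Suppose that a periodic signal of unknown frequency drives a diffusion process,
$$
dX_t=[S(\vartheta t)+b(X_t)]\,dt+\sigma(X_t)\,dW_t,\qquad 0\le t\le T. \tag{1}
$$
We first recall how accurately $\vartheta$ can be estimated as $T\to\infty$.

For a smooth signal in white Gaussian noise the rate is $T^{3/2}$ (Ibragimov and Khasminskii [8]). The same rate appears when the shape of the signal is unknown; see [12] for a recent Bayesian result. For the ergodic model (1), Höpfner and Kutoyants [6, 7] proved that the optimal mean square error has order
$$
T^{-3}\quad\text{(smooth }S),\qquad\qquad T^{-4}\quad\text{(discontinuous }S).
$$
At the end of [7] they ask how much faster the convergence can be made. They point to the exponential rate of Burnashev [3], for which the whole family of signals may be redesigned for each $T$.

The theorems of [7] assume that $\sigma$ is separated from zero. This excludes the square-root diffusion of Feller [5] and the power family $\sigma(x)=x^p$ of [4]. For the square-root diffusion with *constant* input, the boundary is known to produce singular experiments and nonstandard rates (Overbeck [11], Ben Alaya and Kebaier [1]). We know of no corresponding result for frequency estimation.

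In this work we keep one fixed elementary signal, such as a sinusoid or a square wave, and take $\sigma(x)=x^p$. Information can then come from the rare periods in which the process is nearly zero at the right phase.

Here is the heuristic picture. Let $S$ have a zero of order $k$. During the last $\tau$ units of time before this zero, the signal contributes about $\tau^{k+1}$ to $X$. In the same time the noise can remove an amount of order $\tau^{1/(2-2p)}$. The two effects balance at
$$
p_k=\frac{2k+1}{2k+2}.
$$
Thus $p_2=5/6$ is critical for a sinusoid touching zero, and $p_0=1/2$ plays a similar role for a step signal. In the critical case $X$ descends to the level $\tau^{k+1}$ with probability of order $\tau^\lambda$, where $\lambda$ depends on the strength of the signal. The deepest descent among $T$ periods locates the phase to within $T^{-1/\lambda}$. This suggests the rate $T^{1+1/\lambda}$ whenever it exceeds the usual one.

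Theorems 1 and 2 confirm this. The passage from Hellinger distances to Bayesian estimators is the method of [8], and Lemma 6 belongs to the theory of Hellinger processes [9, Ch. IV]. The idea of reading a boundary exponent from an eigenvalue in logarithmic time goes back to Breiman [2].

## 2. Main results

We observe
$$
dX_t=[S(\vartheta t)+b(X_t)]\,dt+X_t^p\,dW_t,\qquad X_0=x_0>0,\quad 0\le t\le T. \tag{2}
$$
The following conditions, together called **A**, are always assumed.

**A1.** *The function $S\ge0$ is bounded, nonconstant and of period 1. Further, $1/2\le p\le1$ and $\vartheta\in\Theta=(\alpha,\beta)$, where $0<\alpha<\beta<\infty$.*

**A2.** *The function $b$ is Lipschitz on $[0,\infty)$ with constant $L$, $b(0)=0$, and $b(x)\le b_0-b_1x$ for some $b_0,b_1>0$.*

If $S(\vartheta t)$ is replaced by any bounded measurable *input* $s(t)\ge0$, the equation has a unique strong solution. This solution is nonnegative, and it is monotone in the initial value and in the drift [10, Section 5.2].

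Let $\tilde\vartheta_T$ be the Bayesian estimator (posterior mean) for a prior density on $\Theta$ that is bounded and separated from zero. We say that **the rate at $\vartheta_0$ is $v_T$** if, for every $\ell>0$,
$$
\liminf_{T\to\infty}\ \inf_{\bar\vartheta_T}\ \sup_{|\vartheta-\vartheta_0|\le 1/v_T}v_T^{\ell}\,\mathbf E_\vartheta|\bar\vartheta_T-\vartheta|^\ell>0,
$$
$$
\limsup_{T\to\infty}\ \sup_{|\vartheta-\vartheta_0|\le1/\ln T}v_T^{\ell}\,\mathbf E_\vartheta|\tilde\vartheta_T-\vartheta|^\ell<\infty .
$$
The infimum is over all estimators. The neighbourhoods shrink because the exponent may depend on $\vartheta_0$.

Throughout, $T$ is large. The positive constants $c,C$, and those implicit in $\asymp$, do not depend on $T$ or on the frequencies. We fix a small $\tau_0>0$ and then a sufficiently small $h_0>0$.

Both proofs use the same reduction. For $\vartheta\ne\vartheta'$ put
$$
h=T|\vartheta'-\vartheta|,\qquad \Delta(t)=S(\vartheta't)-S(\vartheta t),\qquad D(J)=\frac18\int_J\frac{\Delta(t)^2}{X_t^{2p}}\,dt,
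$$
with $0/0=0$. Let $\bar{\mathbf P}$ correspond to the input $\bar s(t)=[S(\vartheta t)+S(\vartheta't)]/2$. By Lemma 6, the Hellinger affinity of the two laws of the observations is
$$
\rho(\vartheta,\vartheta')=\int\sqrt{d\mathbf P_\vartheta\,d\mathbf P_{\vartheta'}}=\bar{\mathbf E}\,e^{-D([0,T])}. \tag{3}
$$
For $m\in\{1,2\}$ and $\lambda=\lambda(\vartheta)>0$ define
$$
\psi(h)=\psi_\vartheta(h)=\frac{h^\lambda}{\lambda}+h^m\int_h^1\tau^{\lambda-m-1}\,d\tau .
$$
We shall prove, for suitable $m$ and $\lambda$, that
$$
1-CT\psi(h)\ \le\ \rho(\vartheta,\vartheta')\ \le\ Ce^{-cT\psi(h)},\qquad h\le h_0. \tag{4}
$$
Lemma 11 converts (4) into the rate.

For the left inequality it suffices to partition $[0,T]$ into intervals $J$ with $\sum_J\bar{\mathbf E}[1\wedge D(J)]\le CT\psi(h)$. For the right one it suffices, by Lemma 8, to find $cT$ intervals $J=[r,r']\subset[0,T]$, of length at most 1 and with left ends at least 1 apart, such that
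$$
\bar{\mathbf E}\,[1\wedge D(J)\mid X_r=x]\ge c\,\psi(h),\qquad x\le R. \tag{5}
$$
Here $R$ is the constant of Lemma 8. For any interval of length at most 1, Lemma 7(i) gives
$$
\bar{\mathbf E}\,[1\wedge D(J)\mid X_r=x]\ge c\int_J\Delta(t)^2dt,\qquad x\le R. \tag{6}
$$

### 2.1. Smooth trend

**B.** *The function $S$ is continuously differentiable and has exactly one zero $t_*$ in $[0,1]$, with $0<t_*<1$. For small $|t|$ we have $S(t_*+t)=|t|^kg(t)$, where $k>1$, $g\in C^1$ and $g(0)>0$.*

Put $n=k+1$. For $p=p_k$ and $a>0$ define
$$
U(v)=2\int_1^v\frac{a+ny}{y^{2p}}\,dy,\qquad
\Lambda(a)=\inf_{0\neq f\in C_c^\infty(0,\infty)}\frac{\int_0^\infty f'(v)^2e^{U(v)}dv}{2\int_0^\infty f(v)^2v^{-2p}e^{U(v)}dv}. \tag{7}
$$

**Theorem 1.** *Let **A** and **B** hold, and let $p>1/2$.*

*(a) If $p>p_k$, the rate at every $\vartheta_0$ is $T^{3/2}$.*

*(b) If $p=p_k$, put $\lambda=\Lambda(g(0)\vartheta_0^k)$. The rate at $\vartheta_0$ is*
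$$
T^{1+1/\lambda}\ \ (\lambda<2),\qquad T^{3/2}\sqrt{\ln T}\ \ (\lambda=2),\qquad T^{3/2}\ \ (\lambda>2).
$$
*The function $\Lambda$ is positive and continuous, with $\Lambda(0+)=0$ and $\Lambda(\infty)=\infty$.*

*(c) If $p<p_k$, some estimator $\vartheta_T^*$ satisfies $\sup_\vartheta\mathbf P_\vartheta\{\vartheta^*_T\ne\vartheta\}\le Ce^{-cT}$. For each $\ell>0$ and all large $T$,*
$$
e^{-CT}\le\inf_{\bar\vartheta_T}\sup_{\vartheta\in\Theta}\mathbf E_\vartheta|\bar\vartheta_T-\vartheta|^\ell\le e^{-cT}.
$$

*In cases (a) and (b) the process never reaches zero and the measures $\mathbf P_\vartheta$ are equivalent.*

For $S(t)=A\cos^2\pi t$ we have $k=2$ and $\lambda=\Lambda(A\pi^2\vartheta_0^2)$. So at $p=5/6$ every power of $T$ above $T^{3/2}$ is the exact rate for some amplitude. The fast rates belong to the weak signals.

**Proof.** We treat the three cases in turn. Write $\theta=(2-2p)/(2p-1)$. Then $k\theta<1$ in case (a) and $k\theta=1$ in case (b).

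**Lemma 1.** *If $p>p_k$, then (4) holds with $m=2$ and $\lambda=3$, that is, with $\psi(h)\asymp h^2$.*

**Proof.** We have $\bar s(t)\ge S(\vartheta t)/2$. Hence on every unit interval $\int\bar s\ge c$ and, since $k\theta<1$, $\int\bar s^{-\theta}\le C$. Lemma 7(iii) with $r=(t-1)\vee0$ gives $\sup_t\bar{\mathbf E}X_t^{-2p}\le C$. As $|\Delta|\le Ch$, we get $\bar{\mathbf E}D([0,T])\le CTh^2$.

Now choose an interval of phases on which $|S'|\ge c$. In each period contained in $[T/2,T]$ it gives an interval of fixed length on which $|\Delta|\ge ch$. Thus (6) implies (5). ∎

Let now $p=p_k$, $m=2$, $a=g(0)\vartheta^k$ and $\lambda=\Lambda(a)$. Note that
$$
2pn=2k+1,\qquad (2-2p)n=1.
$$
Consider the corresponding zeros $(t_*+j)/\vartheta$ and $(t_*+j)/\vartheta'$ of the two signals. Denote the earlier one by $t_j$ and their distance by $h_j$. Then $c|\vartheta'-\vartheta|\le h_j\le Ch$ if $t_j\le T+1$, and $h_j\asymp h$ if also $t_j\ge T/2$. We may assume $h_j\le\tau_0/4$. Condition **B** gives
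$$
|\tau^{-k}\bar s(t_j-\tau)-a|\le C(\tau+h_j/\tau),\qquad h_j\le\tau\le\tau_0.
$$
So Lemma 10 applies before each $t_j$.

**Lemma 2.** *If $p=p_k$, the left inequality in (4) holds.*

**Proof.** Let $|t-t_j|\le\tau_0/4$ and put $\tau=|t-t_j|+h_j$. On $[t-\tau/2,t]$ we have $\bar s\ge c\tau^k$, and so $\bar s^{-\theta}\le C/\tau$. Apply Lemma 7(iii) on this interval. Then apply Lemma 7(ii) with $\varepsilon=\tau^n$ on $[t_j-2\tau,t-\tau/2]$, and finally Lemma 10(i) with $q=2p$, $\mu=5/2$. This gives
$$
\bar{\mathbf E}X_t^{-2p}\le C\,\bar{\mathbf E}(X_{t-\tau/2}+\tau^n)^{-2p}\le C\,\bar{\mathbf E}(X_{t_j-2\tau}+\tau^n)^{-2p}\le C\tau^{-2k-1}(\tau^\lambda+\tau^{5/2}).
$$
The mean value theorem gives $|\Delta(t)|\le Ch_j\tau^{k-1}$. Therefore this neighbourhood of $t_j$ contributes to $\bar{\mathbf E}D$ at most
$$
Ch_j^2\int_{h_j}^1(\tau^{\lambda-3}+\tau^{-1/2})\,d\tau\le C\psi(h_j)\le C\psi(h).
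$$
At all remaining times Lemma 7(iii) gives $\bar{\mathbf E}X_t^{-2p}\le C$. These times contribute at most $CTh^2\le CT\psi(h)$. ∎

**Lemma 3.** *If $p=p_k$, the right inequality in (4) holds.*

**Proof.** Take $J=[t_j-\tau_0,t_j]$ with $t_j\in[T/2,T]$, and start from $x\le R$. Let $h_j\le\tau\le\tau_0$. By Lemmas 10(ii) and 7(i), with probability at least $c\tau^\lambda$ we have $X_t\le C\tau^n$ throughout $[t_j-\tau,t_j-\tau/2]$.

On this interval both phases lie before the zero, at distances of order $\tau$, and they differ by an amount of order $h_j$. Hence $|\Delta|\ge ch_j\tau^{k-1}$ there, and
$$
\bar{\mathbf P}\{D(J)\ge c\,h_j^2/\tau^2\}\ge c\,\tau^\lambda,\qquad h_j\le\tau\le\tau_0 .
$$
Integration of this tail gives
$$
\bar{\mathbf E}[1\wedge D(J)]\ge ch_j^2\int_{h_j}^{\tau_0}\tau^{\lambda-3}d\tau\ge c\psi(h).
$$
This is (5). ∎

Parts (a) and (b) follow from Lemmas 1–3, 9 and 11.

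By Lemma 7(iii), under $\mathbf P_\vartheta$ the process can vanish only at a zero $t^\circ$ of $S(\vartheta\,\cdot)$. In case (a) the same lemma gives $\mathbf E_\vartheta X_{t^\circ}^{-1}<\infty$. In case (b), Lemma 7(ii) and Lemma 10(i) with $h=0$ give
$$
\mathbf P_\vartheta\{X_{t^\circ}=0\}\le C\,\mathbf E_\vartheta(1+\tau^{-n}X_{t^\circ-\tau})^{-1}\longrightarrow0\qquad(\tau\to0).
$$
So in both cases $X>0$ and $D([0,T])<\infty$ under every $\mathbf P_\vartheta$. Equivalence follows from Lemma 6.

**Lemma 4.** *Let $1/2<p<p_k$, and let $t^\circ$ be a zero of $S(\vartheta\,\cdot)$. Then $\mathbf P_\vartheta\{X_{t^\circ}=0\mid X_{t^\circ-\tau_0}=x\}\ge c$ for $x\le R$.*

**Proof.** Choose $\eta$ with $1/(2-2p)<\eta<k+1$. Put $\tau=t^\circ-t$, $V_t=\tau^{-\eta}X_t$ and
$$
F(v)=v-\frac{v^{3-2p}}{3-2p},\qquad 0\le v\le1 .
$$
Then $0\le F'\le1$ and $v^{2p}F''(v)=-(2-2p)v$. While $V_t<1$, the drift of $F(V_t)$ is at most
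$$
C\tau^{k-\eta}+V_t\Big[L+\frac\eta\tau-(1-p)\tau^{-\eta(2-2p)}\Big].
$$
Choose $\tau_1<\tau_0$ so small that the bracket is negative for $\tau\le\tau_1$ and $C\int_0^{\tau_1}\tau^{k-\eta}d\tau\le F(1)/4$. Suppose that $V_{t^\circ-\tau_1}\le F(1)/4$. By optional stopping, $V$ then reaches 1 before $t^\circ$ with probability at most $1/2$. If it does not, $X_t\le(t^\circ-t)^\eta$ and so $X_{t^\circ}=0$.

It remains to reach the required small level at time $t^\circ-\tau_1$. By comparison we may start from $R$. On compact subsets of $(0,\infty)$, the process $\int_1^{X_t}y^{-p}dy$ is a Wiener process with bounded drift. By Girsanov's theorem it follows a prescribed tube down to that level with probability at least $c$. ∎

Let $\vartheta_T^*$ be the reciprocal of the smallest distance between two zeros of $X$ in $[0,T]$, truncated to $[\alpha,\beta]$. If there are fewer than two zeros, put $\vartheta_T^*=\alpha$. Then $\vartheta_T^*=\vartheta$ as soon as $X$ vanishes at two consecutive zeros of the signal.

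A process started from zero is below $R$ at any given time with probability at least $1/2$, by (9) below. Applying Lemma 4 twice, we see that from $x\le R$ two consecutive zeros occur with probability at least $c$. Apply Lemma 8 to $cT$ successive blocks, with $\xi_j$ the indicator of failure in block $j$. This gives the upper bounds in (c).

For the lower bound, use the tube estimate on successive unit intervals. With $\bar{\mathbf P}$-probability at least $e^{-CT}$ the process stays in $[x_0/2,2x_0]$, and on this event $D([0,T])\le CT$. Hence $\rho\ge e^{-CT}$ by (3). It remains to apply, to two fixed frequencies, Le Cam's two-point inequality
$$
\max_{\zeta\in\{\vartheta,\vartheta'\}}\mathbf E_\zeta|\bar\vartheta_T-\zeta|^\ell\ge\frac14\Big(\frac{|\vartheta'-\vartheta|}{2}\Big)^{\ell}\rho(\vartheta,\vartheta')^2 . \tag{8}
$$
Theorem 1 is proved. ∎

### 2.2. Discontinuous trend

**C.** *The function $S$ is a strictly positive, right-continuous step function with finitely many jumps per period.*

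**Theorem 2.** *Let **A** and **C** hold, and put $\nu=2\min S$. If $p>1/2$, the rate at every $\vartheta_0$ is $T^2$. If $p=1/2$, the rate at every $\vartheta_0$ is*
$$
T^{1+1/\nu}\ \ (\nu<1),\qquad T^2\ln T\ \ (\nu=1),\qquad T^2\ \ (\nu>1).
$$

**Proof.** Let $h\le h_0$. The function $\Delta$ vanishes outside the disjoint intervals $I$ with endpoints $z/\vartheta$ and $z/\vartheta'$, where $z>0$ is a jump point of $S$. On these intervals $|\Delta|\asymp1$. Those meeting $[0,T]$ number $O(T)$, start after time $\tau_0$, and have length at most $Ch$. Those in $[T/2,T]$ have length of order $h$.

If $p>1/2$, Lemma 7(iii) gives $\sup_t\bar{\mathbf E}X_t^{-2p}\le C$. Together with (6) this proves (4) with $\psi(h)\asymp h$, that is, with $m=1$ and $\lambda=2$.

**Lemma 5.** *If $p=1/2$, then (4) holds with $m=1$ and $\lambda=\nu$.*

**Proof.** Write $I=[t,t+\varepsilon]$. We claim that
$$
\bar{\mathbf E}[1\wedge D(I)\mid X_t=x]\asymp\frac{\varepsilon}{\varepsilon+x}.
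$$
The lower bound follows from Lemma 7(i). For the upper bound use Lemma 7(ii) with $q=1$. The maximal inequality shows that $\min_IX\le\varepsilon$ has probability at most $C\varepsilon/(\varepsilon+x)$. Outside this event $D(I)\le C\int_I(X_u+\varepsilon)^{-1}du$, and the expectation of this integral has the same bound.

Consequently,
$$
\bar{\mathbf E}[1\wedge D(I)]\asymp\int_0^\infty\varepsilon e^{-\varepsilon u}\,\bar{\mathbf E}e^{-uX_t}\,du,
$$
and the same holds conditionally on $X_{t-\tau_0}$. The square-root diffusion $Y$ with drift $\nu/2+\gamma y$ has the classical Laplace transform [5]
$$
\mathbf E_xe^{-uY_{\tau_0}}=(1+uw)^{-\nu}\exp\Big\{-\frac{xue^{\gamma\tau_0}}{1+uw}\Big\},\qquad w=\frac{e^{\gamma\tau_0}-1}{2\gamma}.
$$
Comparison with $\gamma=-L$ gives $\bar{\mathbf E}e^{-uX_t}\le C(1+u)^{-\nu}$ for every $I$.

Suppose now that $I$ belongs to a jump at which $S$ leaves its minimum. Then $\bar s=\nu/2$ on $[t-\tau_0,t)$. Comparison with $\gamma=L$ gives
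$$
\bar{\mathbf E}[e^{-uX_t}\mid X_{t-\tau_0}=x]\ge c(1+u)^{-\nu},\qquad x\le R.
$$
Finally, $\int_0^\infty\varepsilon e^{-\varepsilon u}(1+u)^{-\nu}du\asymp\psi(\varepsilon)$. Summation over all $I$ proves the left inequality in (4). The intervals $J=[t-\tau_0,t+\varepsilon]\subset[T/2,T]$ at the jumps just considered satisfy (5). ∎

Theorem 2 now follows from Lemma 11. ∎

## 3. Auxiliary results

All inputs in this section satisfy $0\le s\le\sup S$.

**The affinity.** We include a proof of (3) because the measures need not be equivalent.

**Lemma 6.** *Let $D=D([0,T])$. The measures $\mathbf P_\vartheta$, $\mathbf P_{\vartheta'}$, $\bar{\mathbf P}$ are equivalent on $\{D<\infty\}$, and (3) holds.*

**Proof.** Stop at the infimum of the times $t$ with $D([0,t])\ge N$. The integral up to this time is at most $N$. By Girsanov's theorem and pathwise uniqueness, on $\{D<N\}$ the two densities with respect to $\bar{\mathbf P}$ are
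$$
\exp\Big\{\pm\frac12\int_0^T\Delta(t)X_t^{-p}\,dW_t-D\Big\}.
$$
Their geometric mean is $e^{-D}$. Let $N\to\infty$.

It remains to show that $\{D=\infty\}$ contributes nothing to $\rho$. Put
$$
M=\int_0^T\frac{\Delta\,[dX_t-(\bar s+b(X_t))dt]}{2(X_t^{2p}+\varepsilon)},\qquad D_\varepsilon=\frac18\int_0^T\frac{\Delta^2\,dt}{X_t^{2p}+\varepsilon}.
$$
Under $\mathbf P_{\vartheta'}$ the drift part of $M$ is $2D_\varepsilon$, and under $\mathbf P_\vartheta$ it is $-2D_\varepsilon$. The quadratic variation is at most $2D_\varepsilon$. The exponential supermartingales therefore give $\mathbf E_{\vartheta'}e^{-M+D_\varepsilon}\le1$ and $\mathbf E_\vartheta e^{M+D_\varepsilon}\le1$. By the Cauchy–Schwarz inequality, $\int e^{D_\varepsilon}\sqrt{d\mathbf P_\vartheta d\mathbf P_{\vartheta'}}\le1$. Let $\varepsilon\downarrow0$. ∎

**Moment bounds.**

**Lemma 7.** *Let $X$ have input $s$, and let $X_r=x\ge0$ and $q>0$.*

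*(i) For $r\le t\le r+1$, with probability at least $1/2$ we have $\sup_{[r,t]}X\le2e^L(x+\int_r^ts)$.*

*(ii) For $0<\varepsilon\le1$, the process $(X_t+\varepsilon)^{-q}\exp\{-C\varepsilon^{2p-2}(t-r)\}$ is a supermartingale.*

*(iii) If $p>1/2$ and $\theta=(2-2p)/(2p-1)$, then*
$$
\mathbf EX_t^{-q}\le\Big(x+\frac12\int_r^ts\Big)^{-q}\exp\Big\{C\int_r^t(1+s^{-\theta})\Big\}.
$$
*Moreover, $X$ has no zero in an open interval on which $s$ is continuous and positive.*

**Proof.** For (i), apply the maximal inequality to the nonnegative supermartingale $e^{-L(u-r)}X_u+\int_u^ts$, $r\le u\le t$.

For the rest put $Y_u=X_u+\varepsilon+\gamma\int_u^ts$, with $\gamma=0$ or $\gamma=1/2$. By Itô's formula the drift of $Y^{-q}$ is at most
$$
qY^{-q}\Big[L-\frac{s}{2Y}+\frac{q+1}{2}Y^{2p-2}\Big].
$$
The bracket is at most $C\varepsilon^{2p-2}$, which proves (ii).

Let $p>1/2$. The sum of the last two terms in the bracket is positive only if $Y^{2p-1}>s/(q+1)$. So the bracket is also at most $C(1+s^{-\theta})$, uniformly in $\varepsilon$. Taking $\gamma=1/2$ and $\varepsilon\downarrow0$ gives the inequality in (iii). In particular, $X$ is positive at all rational times of the open interval in question. Taking $\gamma=0$ and using the maximal inequality excludes zeros after any such time within the interval. ∎

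By **A2** there is a constant $B\ge1$ such that
$$
\mathbf E[X_t\mid X_r=x]\le e^{-b_1(t-r)}x+B. \tag{9}
$$
Put $\omega=1-e^{-b_1}$ and $R=2B/\omega$.

**Lemma 8.** *Let $0\le r_1<\dots<r_{N+1}$ have gaps at least 1. Let $\xi_j\in[0,1]$ be a function of the path on $[r_j,r_{j+1}]$. If $\mathbf E[\xi_j\mid X_{r_j}=x]\le1-\varepsilon$ for all $x\le R$ and all $j$, then $\mathbf E\prod_{j\le N}\xi_j\le Ce^{-cN\varepsilon}$.*

**Proof.** Put $G(x)=1+\varepsilon x/(2B)$. By (9),
$$
G(x)-\mathbf E[\xi_jG(X_{r_{j+1}})\mid X_{r_j}=x]\ge\varepsilon1_{\{x\le R\}}+\frac{\varepsilon(\omega x-B)}{2B}\ge c\varepsilon(1+x)\ge c\varepsilon G(x).
$$
Iterate, using $G\ge1$ and $\mathbf EG(X_{r_1})\le C$. ∎

**The critical exponent.** In the next two lemmas $p=p_k$, $n=k+1$, and
$$
\mathcal Lf=\tfrac12v^{2p}f''+(a+nv)f'=\tfrac12v^{2p}e^{-U}(e^Uf')'.
$$
The constants are uniform for $a$ in compact subsets of $(0,\infty)$.

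**Lemma 9.** *The function $\Lambda$ is positive and locally Lipschitz, with $\Lambda(0+)=0$ and $\Lambda(\infty)=\infty$. There is a positive decreasing function $\phi$ such that*
$$
\mathcal L\phi=-\Lambda(a)\phi,\qquad\phi(0)=1,\qquad|\phi'|\le C\phi,\qquad\phi(v)\le C_q(1+v)^{-q}\ \text{ for all }q>0.
$$

**Proof.** The substitution $y=2nv^{1/(2n)}$, $\chi(y)=f(v)v^{-p/2}e^{U(v)/2}$ turns (7) into the Rayleigh quotient of $-\frac12\frac{d^2}{dy^2}+Q$ on $L^2(0,\infty)$, where
$$
Q=\tfrac12(H^2+H'),\qquad H(y)=a\Big(\frac{2n}{y}\Big)^{2k+1}-\frac{k+1/2}{y}+\frac y2 .
$$
Since $Q\to+\infty$ at both ends, the spectrum is discrete. So $\Lambda(a)$ is an eigenvalue with a positive normalized eigenfunction $\chi$. It is not zero, because a constant $f$ makes the denominator of (7) infinite.

Locally in $a$ we have $|Q_{a'}-Q_a|\le C|a'-a|(Q_a+C)$. The variational principle then gives the Lipschitz property.

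As $a\to\infty$, both $\inf_yH$ and $\inf_yyH$ tend to infinity, while $|H'|\le CH/y$. Hence $\inf Q\to\infty$ and $\Lambda(a)\to\infty$.

For $a\to0$, take in (7) the function equal to 1 on $(0,1]$, linear on $[1,2]$ and zero afterwards. It can be approximated by admissible functions, since $e^U$ vanishes at 0 faster than any power. The numerator stays bounded. The denominator tends to infinity, because $2p>1$. Hence $\Lambda(a)\to0$.

Next consider the Volterra equation
$$
\phi(0)=1,\qquad-\phi'(v)=2\Lambda e^{-U(v)}\int_0^v\phi(y)y^{-2p}e^{U(y)}dy. \tag{10}
$$
Since $2y^{-2p}e^U\le(e^U)'/a$, it can be solved by iteration. Its solution satisfies $\mathcal L\phi=-\Lambda\phi$. A second solution near 0 is $\phi(v)\int_v^{v_1}e^{-U}\phi^{-2}$, with $v_1$ small. It has order $v^{2p}e^{-U(v)}$ and is not square integrable with weight $v^{-2p}e^U$. Therefore $\phi$ is the ground state:
$$
\phi(v)=N_a\,\chi(y)\,v^{p/2}e^{-U(v)/2}>0 .
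$$
By (10), $\phi$ decreases and $|\phi'|\le\Lambda/a$.

The energy of $\chi$ is bounded. Hence $\sup\chi\le C$, and half of the mass of $\chi^2$ lies in a fixed compact interval. As $\phi\le1$, it follows that $N_a\le C$. Since $U(v)\ge cv^{1/n}$ for large $v$, we obtain the asserted decay.

Finally put $z=-\phi'/\phi$. On $[0,a/(2\Lambda)]$ we have $\phi\ge1/2$, so $z\le2\Lambda/a$. On the remaining half-line $U'$ is bounded and $z'\ge z^2-U'z$. If $z$ exceeded $2\sup U'$ there, it would explode at a finite point, contradicting $\phi>0$. So $z\le C$. ∎

**Lemma 10.** *Let $0\le h\le\tau_0$ and $\lambda=\Lambda(a)$. Suppose that the input is continuous and positive on $[t^\circ-\tau_0,t^\circ)$, and that*
$$
|\tau^{-k}s(t^\circ-\tau)-a|\le C(\tau+h/\tau)\quad\text{for all positive }\tau\in[h,\tau_0].
$$
*Let $X_{t^\circ-\tau_0}=x$. Then, for these $\tau$:*

*(i) $\mathbf E(1+\tau^{-n}X_{t^\circ-\tau})^{-q}\le C\tau^{\lambda\wedge\mu}$ for all $x\ge0$, whenever $0<\mu<nq$;*

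*(ii) there is a constant $K$ such that $\mathbf P\{X_{t^\circ-\tau}\le K\tau^n\}\ge c\tau^\lambda$ for $x\le R$.*

**Proof.** Let $w_\pm(\tau)$ solve $nw'\pm Lw=n$ with $w(0)=0$. Then $w_\pm=\tau+O(\tau^2)$. For $t=t^\circ-\tau$ put
$$
V_t^\pm=w_\pm^{-n}X_t,\qquad e_\pm=s(t)w_\pm^{-k}-a.
$$
The diffusion coefficient of $V^\pm$ is $w_\pm^{-1/2}(V^\pm)^p$. Since $|b(x)|\le Lx$, Itô's formula gives, for decreasing $f$,
$$
\text{drift of }f(V^-)\le\frac{(\mathcal Lf+e_-f')(V^-)}{w_-},\qquad
\text{drift of }f(V^+)\ge\frac{(\mathcal Lf+e_+f')(V^+)}{w_+}. \tag{11}
$$
The formula applies because $X>0$ inside the interval, by Lemma 7(iii). The functions used below have bounded derivatives, so the stochastic integrals are martingales. The assumption on $s$ implies
$$
\int_\tau^{\tau_0}\frac{d\tau'}{w_\pm}=\ln\frac1\tau+O(1),\qquad\int_\tau^{\tau_0}\frac{|e_\pm|}{w_\pm}\,d\tau'\le C .
$$
Take $f=\phi$ in (11). As $|\phi'|\le C\phi$, Gronwall's lemma yields
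$$
\mathbf E\phi(V^-_t)\le C\tau^\lambda\quad(x\ge0),\qquad\mathbf E\phi(V_t^+)\ge c\tau^\lambda\quad(x\le R). \tag{12}
$$

Now take $f(v)=(1+v)^{-q}$ and $\mu<\mu_1<nq$. We have $(a+e_-)f'\le0$, and $(\frac12v^{2p}f''+nvf')/f\to-nq$ as $v\to\infty$. Also $\phi(v)\ge e^{-Cv}$. Hence
$$
\mathcal Lf+e_-f'\le-\mu_1f+C\phi .
$$
By (11) and (12),
$$
\mathbf Ef(V_t^-)\le C\tau^{\mu_1}+C\int_\tau^{\tau_0}(\tau/u)^{\mu_1}u^{\lambda-1}du\le C\tau^{\lambda\wedge\mu}.
$$
This proves (i).

For (ii), choose $q$ with $nq>\lambda+1$. By (i) and the decay of $\phi$,
$$
\mathbf E[\phi(V_t^+);V^+_t>K]\le C\tau^\lambda\sup_{v>K}(1+v)^q\phi(v)\le C\tau^\lambda/K .
$$
For large $K$ this is less than half of the lower bound in (12). Since $\phi\le1$ and $w_+\asymp\tau$, we obtain (ii) after changing $K$. ∎

**From the affinity to the rate.**

**Lemma 11.** *Let $S$ satisfy **B** or **C**. Suppose that (4) holds with a Lipschitz function $\lambda(\cdot)$ whose values lie in a compact subset of $(0,\infty)$. Put $\lambda=\lambda(\vartheta_0)$. Then the rate at $\vartheta_0$ is*
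$$
T^{1+1/\lambda}\ \ (\lambda<m),\qquad T(T\ln T)^{1/m}\ \ (\lambda=m),\qquad T^{1+1/m}\ \ (\lambda>m).
$$

**Proof.** *Distant frequencies.* Let $\vartheta<\vartheta'$ and $h\ge h_0$. Denote by $S_l$ the Fourier coefficients of $S$, and by $j$ the smallest positive index with $S_j\neq0$. For every other index with $S_l\ne0$ we have $|l\vartheta'-j\vartheta|\ge\alpha|l-j|$. Since $\sum_{l\ne j}|S_l|/|l-j|<\infty$,
$$
\frac1T\int_0^T\Delta(t)e^{-2\pi ij\vartheta t}dt=S_j\Big(\int_0^1e^{2\pi ijhy}dy-1\Big)+O(1/T).
$$
The right side is separated from zero, so $\int_0^T\Delta^2\ge cT$. Hence $\int_J\Delta^2\ge c$ on $cT$ disjoint unit intervals $J$. By (6) and Lemma 8,
$$
\rho(\vartheta,\vartheta')\le Ce^{-cT},\qquad h\ge h_0. \tag{13}
$$

*The local scale.* We have $h\psi'(h)=mh^m\int_h^1\tau^{\lambda-m-1}d\tau$, and the part of this expression coming from $[h,2h]$ is at least $ch^\lambda$. Thus, for some $\kappa>0$,
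$$
\kappa\psi(h)\le h\psi'(h)\le m\psi(h),\qquad h\le1/2. \tag{14}
$$
Define $h_T=h_T(\vartheta)$ by $T\psi_\vartheta(h_T)=1$. Then $T^{-C}\le h_T\le CT^{-1/2}$, and $T/h_T(\vartheta_0)$ has the order stated in the lemma. The Lipschitz property of $\lambda(\cdot)$ gives
$$
\psi_{\vartheta}(h)\asymp\psi_{\vartheta'}(h)\quad\text{if }|\vartheta-\vartheta'|\le1/\ln T,\ \ T^{-C}\le h\le 1/2. \tag{15}
$$
For such frequencies $h_T(\vartheta)\asymp h_T(\vartheta')$.

*Lower bound.* Take $\vartheta'=\vartheta_0+\varepsilon h_T/T$. By (4) and (14), $\rho(\vartheta_0,\vartheta')\ge1-C\varepsilon^\kappa\ge1/2$ for a small fixed $\varepsilon$. Apply (8).

*Upper bound.* By (4) the family of measures is continuous in total variation. It is therefore dominated and has jointly measurable densities. Put $\vartheta_u=\vartheta+uh_T/T$, and let $Z(u)$ be the ratio of the densities at $\vartheta_u$ and $\vartheta$. Only values with $\vartheta_u\in\Theta$ are considered. After decreasing $\kappa$, we have
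$$
\mathbf E_\vartheta Z^{1/2}(u)\le Ce^{-c|u|^\kappa},\qquad
\mathbf E_\vartheta|Z(u)-Z(u')|\le C(1+|u|)\,|u-u'|^\kappa\quad(|u-u'|\le1). \tag{16}
$$
The first bound follows from (4) and (14) if $|u|h_T\le h_0$. Otherwise it follows from (13), since $|u|\le T^C$. For the second bound, the square of its left side is at most
$$
8\,[1-\rho(\vartheta_u,\vartheta_{u'})]\le C|u-u'|^{2\kappa}\,T\psi_{\vartheta_u}(h_T).
$$
If $|u|h_T\le1$, the last factor is bounded, by (15). Otherwise it is at most $CT\le Cu^2$.

We finish with the argument of [8, Section I.5]. Let $I_N=\int_{N\le|u|\le N+1}Z(u)du$. Comparison with a Riemann sum of mesh $\eta$ and (16) give
$$
\mathbf E_\vartheta I_N^{1/2}\le C\eta^{-1/2}e^{-cN^\kappa}+C(1+N)^{1/2}\eta^{\kappa/2}.
$$
Choose $\eta=e^{-cN^\kappa}$ and sum over $N$. For $J_N=\int_{|u|\ge N}|u|Z(u)du$ we obtain $\mathbf E_\vartheta J_N^{1/2}\le Ce^{-c'N^\kappa}$.

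Since $Z(0)=1$, integration over an interval of length $\eta\le1$ adjacent to 0 gives
$$
\mathbf P_\vartheta\Big\{\int Z(u)\,du<\eta/2\Big\}\le C\eta^\kappa .
$$
The normalized error $\tilde u=T(\tilde\vartheta_T-\vartheta)/h_T$ satisfies $|\tilde u|\le N+CJ_N/\int Z$. Therefore
$$
\mathbf P_\vartheta\{|\tilde u|>N+1\}\le C\eta^\kappa+C\eta^{-1/2}e^{-c'N^\kappa}.
$$
With $\eta=e^{-c'N^\kappa}$ this bounds all moments of $\tilde u$, uniformly in $\vartheta\in\Theta$ and in large $T$. Together with (15), this proves the lemma. ∎

## 4. Discussion

**How far the rate can go.** In the model (2) a fixed sinusoid produces every power $T^\gamma$ with $\gamma\ge3/2$. It does so at $p=5/6$, where the measures are equivalent and the likelihood has its usual form. A fixed square wave in the square-root diffusion produces every power with $\gamma\ge2$. For $1/2<p<5/6$ the sinusoid gives an exponentially small risk.

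Nothing faster than exponential is possible. The proof of the lower bound in Theorem 1(c) uses only condition **A**, so it holds for every bounded nonnegative periodic signal.

**What is not covered.** We have determined the order of the risk, and in Theorem 1(c) the order of its logarithm. The limit distributions, the exact constants and the behaviour of the maximum likelihood estimator, which [7] describes in the nondegenerate case, are not studied here. Theorem 1 also leaves out smooth signals with $p=1/2$.
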